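\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathcal T}
\newcommand{\W}{\mathcal W_2}
\newcommand{\Hs}{\mathcal H}
\newcommand{\K}{\mathbf K}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Lip}{\mathrm{Lip}_2}

\title{Exact Mean-Square Rates and Converse Theorems for Kantorovich-Type Stochastic Neural Network Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kantorovich-type stochastic neural network operators (K-SNNOs) approximate a process $X_t=\int\zeta(t,s)\,dY_s$ by sums of stochastic neurons. For $\zeta\in\Lip(u)$, Saini and Singh stated that the mean-square error (MSE) is $O(n^{-\mu})$, with an exponent $\mu$ that cannot exceed $2u-1$. Their operator uses only the diagonal cells of the grid and need not converge to $X$, so we work with the full-grid operator to which their proof appeals. We find the exact order of the time-integrated MSE on $\Lip(u)$, with no assumption on the rate of decay of the activation $\sigma$. The order is $n^{-2u}$ for all $0<u\le1$ if and only if $\sigma(-r)=O(1/r)$. In that case the exact order at a fixed time is $n^{1-2u}$ for $u>1/2$. For a class of activations that includes the logistic, hyperbolic tangent and arctangent functions, we prove a two-sided estimate valid for every square-integrable kernel, and deduce the saturation order and class. We also compute the asymptotic constant of the MSE.
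\end{abstract}

\noindent\textbf{Keywords:} stochastic neuron, Kantorovich operators, mean-square approximation, strong converse inequality, saturation.\\
\textbf{MSC Classification:} 41A25, 41A27, 41A30, 41A40, 60G12.

\section{Introduction}

A feed-forward network with one hidden layer computes a sum
\[
\sum_j c_j\,\sigma(\mathbf a_j\cdot\mathbf t+b_j).
\]
For continuous sigmoidal $\sigma$, such sums are dense in the continuous functions on a cube, as Cybenko~\cite{Cy} showed. Neural network operators (NNOs), which go back to Cardaliaguet and Euvrard~\cite{CE} and Anastassiou~\cite{An}, give the parameters by explicit formulas. One can then ask exactly how the error depends on the target and on the activation.

The Kantorovich NNOs of Costarelli and Spigler~\cite{CS} use cell averages as coefficients and converge in $L^p$. Coroianu, Costarelli and Kadak~\cite{CCK} related upper bounds for the error to the decay of $\sigma$. Costarelli and Piconi~\cite{CP} obtained $L^p$ estimates by the modulus of smoothness under moment conditions. Cantarini, Costarelli and Vinti~\cite{CCV} gave pointwise asymptotic expansions. Coroianu and Costarelli~\cite{CC} characterized Lipschitz classes by the order of uniform approximation, and left the saturation order as a conjecture.

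Converse results are further developed for sampling operators on the line and the circle, where there is no boundary. We mention the saturation theorem of Costarelli and Vinti~\cite{CV}, the two-term converse estimate of Draganov~\cite{Dr}, and the recent one-term estimates of Kolomoitsev~\cite{Ko}. The general framework for such strong converse inequalities is due to Ditzian and Ivanov~\cite{DI}.

For random targets, Belli \textit{et al.}~\cite{Be} proved mean-square approximation by networks whose neurons are stochastic integrals. Saini and Singh studied NNOs with random coefficients in~\cite{SS0}, and introduced the K-SNNOs in~\cite{SS}. Their quantitative result \cite[Theorem 3.5]{SS} assumes $\zeta\in\Lip(u)$ and $\sigma(-r)=O(r^{-1-\gamma})$. It asserts that the MSE is $O(n^{-\mu})$ with $\mu=\min\{\theta,\beta,2u\}$. Here $\beta=\gamma(1-\alpha)-1>0$ and, with $L$ the density generated by $\sigma$, the numbers $\alpha,\theta>0$ satisfy
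\[
\int_0^{n^{-\alpha}}n^2L(nx)x^{2u}\,dx=n^{1-2u}\int_0^{n^{1-\alpha}}L(y)y^{2u}\,dy=O(n^{-\theta}).
\]
These conditions force $\gamma>1$, $u>1/2$ and $\mu\le2u-1$. In particular they exclude the Wiener process. The definition of the operator also needs a correction, explained in Remark~\ref{rem:diag}.

In this paper we determine the error of the corrected operator. Let $e_n(\zeta)^2$ be the MSE integrated over time. Theorem~\ref{thm:order} gives its exact order on $\Lip(u)$, however slowly $\sigma$ decays. The estimate $e_n(\zeta)\le C\,\W(\zeta,1/n)$ by the $L^2$-modulus of continuity turns out to hold if and only if $\sigma(-r)=O(1/r)$. This condition allows densities with an infinite first moment. Under it, Theorem~\ref{thm:fixed} gives the optimal fixed-time exponent $2u-1$. For all the activations of~\cite{SS} it also gives the exponent $2u$, up to a logarithm, at almost every time. Our main result, Theorem~\ref{thm:main}, is the equivalence
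\[
e_n(\zeta)+e_{Nn}(\zeta)\asymp\W(\zeta,1/n)\qquad\text{for every square-integrable }\zeta,
\]
where $N$ is a fixed integer. It holds when $\sigma(-r)=O(1/r)$ and an explicit number $\kappa_\sigma$ is positive. Theorem~\ref{thm:const} evaluates $\lim n^2e_n(\zeta)^2$. It follows that, for the activations of~\cite{SS}, the condition $\kappa_\sigma>0$ is necessary and the second term cannot be dropped. To our knowledge, the exact orders and the two-sided estimate are new also for the deterministic operators of~\cite{CS}.

\section{Preliminaries}

Let $\T=[c,d]$ and $Q=\T\times\T$. Let $Y$ be a centred real process with orthogonal increments, normalized by $\E|Y_s-Y_r|^2=|s-r|$. The Wiener process is an example. We consider
\[
X_t=\int_\T\zeta(t,s)\,dY_s,\qquad t\in\T,
\]
where $\zeta\in L^2(Q)$ is real and $\zeta(t,\cdot)\in L^2(\T)$ for each $t$. We use the isometry $\E|\int_\T f\,dY|^2=\int_\T f^2$; see~\cite{Do}. The symbol $\|\cdot\|$ denotes the $L^2$ norm over the whole domain of a function. Constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\sigma$, $\T$ and $u$, unless a particular kernel has been fixed. We always take $n\ge n_0:=\lceil4/(d-c)\rceil$.

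Throughout, $\sigma:\R\to\R$ is non-decreasing, has limits $0$ at $-\infty$ and $1$ at $+\infty$, and satisfies $\sigma(1)<1$ together with
\begin{enumerate}
\item[(P1)] $\sigma-\frac12$ is odd;
\item[(P2)] $\sigma\in C^2(\R)$, and $\sigma$ is concave on $[0,\infty)$.
\end{enumerate}
Saini and Singh also assume (P3): $\sigma(-r)=O(r^{-1-\gamma})$ as $r\to\infty$, for some $\gamma>0$. We use instead the following conditions, and only where stated:
\[
\text{(M)}\quad\int_0^\infty\sigma(-r)\,dr<\infty,\qquad\qquad
\text{(D)}\quad\sigma(-r)=O(1/r)\ \text{ as }r\to\infty.
\]
By monotonicity, (P3) $\Rightarrow$ (M) $\Rightarrow$ (D). The density function and two majorants are
\[
L(x)=\tfrac12[\sigma(x+1)-\sigma(x-1)],\qquad
L^*(z)=\max_{|y-z|\le2}L(y),\qquad V(z)=\max_{|y-z|\le2}|L'(y)|.
\]
The function $\sigma'$ is an even probability density, non-increasing on $[0,\infty)$. Hence
\[
p(x)=\sum_{j\in\Z}\sigma'(x-j)
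\]
is continuous and $1$-periodic, with mean $1$.

\begin{definition}
Let $q$ be the periodic primitive of $p-1$ with mean zero. With $\widehat f(\xi)=\int_\R f(x)e^{-i\xi x}dx$, put
\[
\kappa_\sigma=\int_0^1q(x)^2\,dx=\frac1{2\pi^2}\sum_{k\ge1}\frac{|\widehat{\sigma'}(2\pi k)|^2}{k^2}.
\]
\end{definition}
The second equality is Parseval's identity. Note that $\kappa_\sigma>0$ if and only if $p\not\equiv1$.

\begin{lemma}\label{lem:L}
\begin{enumerate}
\item[(i)] $L$ is even, non-negative and non-increasing on $[0,\infty)$. Moreover $L(2)>0$, $\int_\R L=1$ and $\sum_{j\in\Z}L(x-j)=1$.
\item[(ii)] $L^*$ is even, integrable and non-increasing on $[0,\infty)$, the function $|z|L^*(z)$ is bounded, and $\int_\R(1+|z|)V(z)\,dz<\infty$.
\item[(iii)] {\rm(D)} is equivalent to $L(r)=O(r^{-2})$, and {\rm(M)} to $\int_\R|z|L^*(z)\,dz<\infty$.
\item[(iv)] The series $\sum_jL(x-j)$ and $\sum_j(1+|x-j|)|L'(x-j)|$ are bounded. Their tails over $|x-j|\ge\rho$ tend to $0$ uniformly in $x$ as $\rho\to\infty$. Under {\rm(M)} the same holds for $\sum_j|x-j|L(x-j)$.
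\item[(v)] $\sum_{j\in\Z}(j+\frac12-x)L'(x-j)=p(x)$. Under {\rm(M)}, $\sum_{j\in\Z}(j+\frac12-x)L(x-j)=\frac12+q(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is standard~\cite{CS} and needs no decay rate. Indeed, $L=\frac12\mathbf 1_{[-1,1]}*\sigma'$, the series telescopes, and $\sigma(3)>\sigma(1)$ by concavity and $\sigma(1)<1$.

(ii) The claims on $L^*$ follow from $L^*(z)=L((|z|-2)_+)$. The function $V$ is even and bounded, and $V(z)\le\sigma'(z-3)-\sigma'(z+3)$ for $z\ge3$. For $A\ge9$ this gives
\[
\int_3^AzV(z)\,dz\le\int_0^{A-3}(y+3)\sigma'(y)\,dy-\int_6^{A+3}(y-3)\sigma'(y)\,dy\le9\int_0^\infty\sigma'.
\]

(iii) Use $rL(2r)\le\int_r^\infty L=\frac12\int_{r-1}^{r+1}\sigma(-y)\,dy$ and the monotonicity of $\sigma$.

(iv) For $y\in[j,j+1]$ we have $L(x-j)\le L^*(x-y)$ and $|L'(x-j)|\le V(x-y)$. Integrate in $y$ and use (ii) and (iii).

(v) Insert $L'(x-j)=\frac12[\sigma'(x-j+1)-\sigma'(x-j-1)]$ and sum by parts. Each $\sigma'(x-i)$ receives the coefficient $1$, and the end terms vanish because $r\sigma'(r)\to0$. Under (M), the second series is periodic with mean $\int(\frac12-z)L(z)\,dz=\frac12$. By (iv) it can be differentiated termwise, and its derivative is $p-1$.
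\end{proof}

Let $\Hs$ be a separable real Hilbert space with norm $|\cdot|$, and let $J=[a,b]$ have length $\ell$. For $f\in L^2(J;\Hs)$, write $f_I$ for the mean of $f$ over an interval $I$, and put
\[
\omega(f,\delta)=\sup_{0<h\le\min\{\delta,\ell\}}\|f(\cdot+h)-f\|_{L^2([a,b-h])}.
\]
We use freely the standard facts that $\omega(f,0+)=0$, $\omega(f,\delta)\le2\|f\|$ and $\omega(f,\lambda\delta)\le(1+\lambda)\omega(f,\delta)$. Also, $\sup_\delta\omega(f,\delta)/\delta$ is finite exactly when $f\in H^1(J;\Hs)$, and it then equals $\|f'\|$. The next lemma is classical. We prove it to show that the constants do not depend on $J$ or $\Hs$.

\begin{lemma}\label{lem:mod}
Let $f\in L^2(J;\Hs)$ and $0<\delta\le\ell$.
\begin{enumerate}
\item[(i)] For non-overlapping intervals $I\subset J$ of length $\delta$, we have $\sum_I\int_I|f-f_I|^2\le\omega(f,\delta)^2$.
\item[(ii)] There is $g\in H^1(J;\Hs)$ with $\|f-g\|+\delta\|g'\|\le5\,\omega(f,\delta)$.
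\end{enumerate}
\end{lemma}

\begin{proof}
For (i), sum the identity $\int_I|f-f_I|^2=\frac1{2\delta}\iint_{I\times I}|f(x)-f(y)|^2\,dx\,dy$. For (ii), extend $f$ by even reflection at $b$. Let $0<z\le\delta$ and $I=[b-z,b]$. The map $x\mapsto2b-z-x$ preserves $I$, so
\[
\|f(\cdot+z)-f\|_{L^2(I)}\le2\|f-f_I\|_{L^2(I)}\le2\omega(f,\delta).
\]
Hence $\|f(\cdot+z)-f\|_{L^2(J)}\le\sqrt5\,\omega(f,\delta)$. Take $g=\delta^{-1}\int_0^\delta f(\cdot+z)\,dz$.
\end{proof}

For kernels we use the usual $L^2$-modulus of continuity and the associated seminorms,
\[
\W(\zeta,\delta)=\sup_{|h_1|,|h_2|\le\delta}\|\zeta(\cdot+\mathbf h)-\zeta\|_{L^2(Q\cap(Q-\mathbf h))},\qquad
|\zeta|_u=\sup_{\delta>0}\delta^{-u}\W(\zeta,\delta).
\]
For $0<u\le1$, the class $\Lip(u)$ consists of the kernels with $|\zeta|_u<\infty$. Thus $\Lip(1)=H^1(Q)$. A kernel is an $L^2(\T)$-valued function of $t$, and also of $s$. The corresponding moduli $\omega_t,\omega_s$ satisfy
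\[
\max\{\omega_t,\omega_s\}\le\W\le\omega_t+\omega_s.
\]

\section{Error of the Kantorovich-type stochastic NNOs}

We begin with the neurons and the operator.

\begin{definition}\label{def:op}
Let $i,j,k$ range from $\lceil nc\rceil$ to $\lfloor nd\rfloor-1$, and put $w_{j,n}(t)=L(nt-j)/\sum_iL(nt-i)$. The stochastic neurons and their coefficients are
\[
\phi_{j,k,n}(t)=w_{j,n}(t)\int_\T w_{k,n}(s)\,dY_s,\qquad
\zeta_{j,k,n}=n^2\int_{j/n}^{(j+1)/n}\!\int_{k/n}^{(k+1)/n}\zeta(t,s)\,ds\,dt.
\]
The K-SNNO is $\X_n(t)=\sum_{j,k}\zeta_{j,k,n}\,\phi_{j,k,n}(t)$.
\end{definition}

Thus $\X_n(t)=\int_\T\K_n\zeta(t,s)\,dY_s$, where $\K_n\zeta(t,s)=\sum_{j,k}\zeta_{j,k,n}w_{j,n}(t)w_{k,n}(s)$ is the bivariate operator of~\cite{CS}. By the isometry,
\begin{equation}\label{eq:iso}
\E|\X_n(t)-X_t|^2=\int_\T|\K_n\zeta-\zeta|^2(t,s)\,ds,\qquad
e_n(\zeta)^2:=\int_\T\E|\X_n(t)-X_t|^2\,dt=\|\K_n\zeta-\zeta\|^2.
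\end{equation}

\begin{remark}\label{rem:diag}
In \cite[Definition 3.3]{SS}, both the sum and its normalization run over the diagonal $j=k$ only. For the smooth kernel $\zeta(t,s)=t-s$, every coefficient $\zeta_{j,j,n}$ vanishes. The diagonal operator then returns $0$, while $\E X_t^2\ge(d-c)^3/12$. So Theorems 3.4 and 3.5 of~\cite{SS} fail for the operator as printed. Their proofs identify it with $\int_\T\K_n\zeta\,dY_s$, which is the operator of Definition~\ref{def:op}.
\end{remark}

Most of the work is done in one variable, on a grid of unit step. For $J=[a,b]$ with $\ell\ge4$, let $\Lambda=\{\lceil a\rceil,\dots,\lfloor b\rfloor-1\}$, $I_j=[j,j+1]$ and $A_jf=\int_{I_j}f$. For $f\in L^2(J;\Hs)$ put
\[
S(x)=\sum_{j\in\Lambda}L(x-j),\qquad Kf(x)=\frac1{S(x)}\sum_{j\in\Lambda}L(x-j)A_jf.
\]
By Lemma~\ref{lem:L}, $L(2)\le S\le1$ and $|S'|\le C$ on $J$. All constants in estimates for $K$ will be independent of $J$ and $\Hs$.

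Taking $J=n\T$ and $x=nt$ turns $K$ into an operator $K_n$ on $L^2(\T;\Hs)$. Let $K_n^t$ and $K_n^s$ denote $K_n$ acting in the indicated variable. These operators commute, $\K_n=K_n^sK_n^t$, and
\begin{equation}\label{eq:tensor}
\K_n\zeta-\zeta=K_n^s(K_n^t\zeta-\zeta)+(K_n^s\zeta-\zeta).
\end{equation}

\begin{lemma}\label{lem:sum}
Let $k,k^*$ be continuous functions on $\R$ with $|k(y)|\le k^*(z)$ whenever $|y-z|\le1$. Put
\[
T_kf(x)=\sum_{j\in\Lambda}k(x-j)\bigl(A_jf-f(x)\bigr),\qquad
m_k(x)=\sum_{j\in\Lambda}(j+\tfrac12-x)k(x-j).
\]
Then, for $f\in L^2(J;\Hs)$ and $g\in H^1(J;\Hs)$,
\[
\|T_kf\|\le\int_\R k^*(z)\,\omega(f,|z|)\,dz,\qquad
\|T_kg-m_kg'\|\le\int_\R|z|k^*(z)\,\omega(g',|z|)\,dz.
\]
\end{lemma}

\begin{proof}
Since $|k(x-j)|\le k^*(x-y)$ for $y\in I_j$, we have
\begin{equation}\label{eq:dom}
|T_kf(x)|\le\int_Jk^*(x-y)|f(y)-f(x)|\,dy.
\end{equation}
Put $z=x-y$ and apply Minkowski's inequality. The second bound follows in the same way, with $f(y)-f(x)$ replaced by
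\[
g(y)-g(x)-(y-x)g'(x)=(y-x)\int_0^1\bigl[g'(x+\theta(y-x))-g'(x)\bigr]d\theta.\qedhere
\]
\end{proof}

Since $Kf-f=T_Lf/S$, the operators $K$, $K_n$ and $\K_n$ are uniformly bounded in $L^2$. We first record the correct form of the convergence theorem. Its first assertion is known under (P3)~\cite{CS}. Exceptional times must be allowed in the second, because changing $\zeta$ on one line $t=t_0$ changes $X_{t_0}$ and leaves $\X_n$ unchanged.

\begin{theorem}\label{thm:conv}
For every $\zeta\in L^2(Q)$ we have $e_n(\zeta)\to0$. Moreover, $\E|\X_n(t)-X_t|^2\to0$ for almost every $t$, and for every $t$ at which $X$ is mean-square continuous.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:sum} and dominated convergence give
\[
\|K_nf-f\|\lesssim\int_\R L^*(z)\,\omega(f,|z|/n)\,dz\to0\qquad(f\in L^2(\T;\Hs)).
\]
With \eqref{eq:tensor} this proves the first claim. Now let $f(t)=\zeta(t,\cdot)\in\Hs=L^2(\T)$. By \eqref{eq:iso}, \eqref{eq:tensor} and \eqref{eq:dom},
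\[
\bigl(\E|\X_n(t)-X_t|^2\bigr)^{1/2}\lesssim n\int_\T L^*(n(t-v))|f(v)-f(t)|\,dv+|K_n^sf(t)-f(t)|.
\]
The last term tends to $0$ for each $t$. Since $L^*$ is even, integrable and non-increasing on $[0,\infty)$, the integral term tends to $0$ at every Lebesgue point of $f$. These include almost all points and all points of continuity.
\end{proof}

We turn to rates. The effect of the activation is measured by
\[
B_u(\ell)=\int_0^\ell r^{2u+1}L(r)^2\,dr\quad(0<u<1),\qquad
B_1(\ell)=\max_{0\le r\le\ell}r^4L(r)^2.
\]
Since $L(2)>0$, we have $B_u(\ell)\gtrsim1$ for $\ell\ge4$.

\begin{lemma}\label{lem:direct}
Let $0<u\le1$. If $\omega(f,\delta)\le\delta^u$ for all $\delta>0$, then $\|Kf-f\|^2\lesssim B_u(\ell)$.
\end{lemma}

\begin{proof}
\emph{Step 1: passage to a symmetric operator.} Let
\[
Rf(x)=\int_JL(x-y)(f(y)-f(x))\,dy,\qquad D=T_L-R.
\]
The set $J'=J\setminus\bigcup_{j\in\Lambda}I_j$ has measure at most $2$, and
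\[
Dg(x)=\sum_{j\in\Lambda}\int_{I_j}[L(x-j)-L(x-y)](g(y)-g(x))\,dy-\int_{J'}L(x-y)(g(y)-g(x))\,dy.
\]
The square bracket is at most $V(x-y)$ in absolute value. For $g\in H^1$ we use $|g(y)-g(x)|\le|x-y|^{1/2}\|g'\|$ in the last integral. Minkowski's inequality and Lemma~\ref{lem:L}(ii) give
\[
\|Dg\|\le\Bigl(\int_\R|z|V(z)\,dz+2\Bigl(\int_\R|z|L(z)^2dz\Bigr)^{1/2}\Bigr)\|g'\|\lesssim\|g'\|.
\]
Also $\|Df\|\lesssim\|f\|$, so $\|Df\|\lesssim\omega(f,1)\le1$ by Lemma~\ref{lem:mod}(ii). Since $S\,(Kf-f)=Rf+Df$, it remains to show $\|Rf\|^2\lesssim B_u(\ell)$. Put $G(z)=\int_z^\ell L$ for $0\le z\le\ell$, and $G(z)=0$ for $z>\ell$.

\emph{Step 2: the case $u=1$.} Here $\|f'\|\le1$ and $zG(z)\le B:=B_1(\ell)^{1/2}$. By Fubini's theorem,
\[
Rf(x)=\int_J\operatorname{sgn}(v-x)G(|v-x|)f'(v)\,dv-G(b-x)\int_x^bf'+G(x-a)\int_a^xf'.
\]
By Hardy's inequality, each of the last two terms has norm at most $2B$. The first is a convolution of $f'\mathbf 1_J$ with an odd kernel. At frequencies $\pm\xi$, $\xi>0$, its multiplier has modulus
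\[
2\Bigl|\int_0^\infty G(z)\sin(\xi z)\,dz\Bigr|\le2\int_0^{\pi/\xi}G(z)\,\xi z\,dz\le2\pi B.
\]
The first inequality holds because $G$ is non-increasing, so the integrals over successive half-periods alternate in sign and decrease in size. Plancherel's theorem now gives $\|Rf\|\le(2\pi+4)B$.

\emph{Step 3: the case $u<1$.} As in Khinchin's representation of unimodal laws, we write $L$ as a mixture of uniform densities. Let $\nu$ be the positive measure on $(0,\ell]$ with density $-2rL'(r)$ and an atom of mass $2\ell L(\ell)$ at $\ell$. For $0<z\le\ell$,
\[
\int_{[z,\ell]}\frac{d\nu(r)}{2r}=L(z),\qquad\nu([z,\ell])=2zL(z)+2G(z).
\]
Therefore $R=\int R_r\,d\nu(r)$, where
\[
R_rf(x)=\frac1{2r}\int_{J\cap[x-r,x+r]}(f(y)-f(x))\,dy,\qquad\|R_rf\|\le2\|f\|.
\]
For $g\in H^1$ we have, almost everywhere,
\[
(R_rg)'(x)=R_r(g')(x)-\frac{\mathbf 1_{\{b-x<r\}}}{2r}(g(b)-g(x))+\frac{\mathbf 1_{\{x-a<r\}}}{2r}(g(a)-g(x)).
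\]
Each boundary term has norm at most $\frac12\|g'\|$, so $\|(R_rg)'\|\le3\|g'\|$. Take $g$ from Lemma~\ref{lem:mod}(ii) with $\delta=r$. Then, for all $r,\rho\in(0,\ell]$,
\[
\omega(R_\rho f,r)\le4\|f-g\|+3r\|g'\|\le20\,\omega(f,r).
\]
By symmetry, for any $h\in L^2(J;\Hs)$,
\[
|\langle R_rf,h\rangle|=\frac1{4r}\Bigl|\iint_{x,y\in J,\ |x-y|\le r}\langle f(y)-f(x),h(y)-h(x)\rangle\,dx\,dy\Bigr|\le\tfrac12\,\omega(f,r)\,\omega(h,r).
\]
Applying this with the smaller of the two radii gives $|\langle R_rf,R_\rho f\rangle|\le10\min\{r,\rho\}^{2u}$. Hence
\[
\|Rf\|^2\le10\iint\min\{r,\rho\}^{2u}d\nu(r)\,d\nu(\rho)=20u\int_0^\ell z^{2u-1}\nu([z,\ell])^2dz\lesssim B_u(\ell)+\Gamma,
\]
where $\Gamma=\int_0^\ell z^{2u-1}G(z)^2dz$. Integration by parts and the Cauchy--Schwarz inequality give
\[
\Gamma=u^{-1}\int_0^\ell z^{2u}G(z)L(z)\,dz\le u^{-1}\Gamma^{1/2}B_u(\ell)^{1/2}.
\]
So $\Gamma\le u^{-2}B_u(\ell)$, and the lemma follows.
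\end{proof}

\begin{theorem}\label{thm:order}
For every $0<u\le1$, with no assumption on the rate of decay of $\sigma$,
\[
\sup_{|\zeta|_u\le1}\int_\T\E|\X_n(t)-X_t|^2\,dt\ \asymp\ n^{-2u}B_u\bigl(n(d-c)\bigr).
\]
\end{theorem}

\begin{proof}
Let $J=n\T$. The substitution $x=nt$ multiplies norms by $\sqrt n$ and turns steps $\delta/n$ into steps $\delta$. The upper bound thus follows from Lemma~\ref{lem:direct} and \eqref{eq:tensor}.

For the lower bound we use kernels independent of $s$. By the same scaling, it suffices to find a real $f$ on $J$ with $\omega(f,\delta)\lesssim\delta^u$ and $\|Kf-f\|^2\gtrsim B_u(\ell)$. For $j\in\Lambda$, the function $f=\sin(2\pi x)\mathbf 1_{I_j}$ has $Kf=0$ and $\omega(f,\delta)\lesssim\min\{1,\delta\}$. It gives a lower bound $\gtrsim1$, which accounts for the range $r\le4$ in $B_u(\ell)$.

Fix a non-zero $\chi\ge0$ in $C_c^1((\frac14,\frac12))$. For $4\le r\le\ell$ put $f_r(x)=r^{-1/2}\chi((x-a)/r)$. Then $\omega(f_r,\delta)\lesssim\min\{1,\delta/r\}$, and the cells $I_j$, $j\in\Lambda$, cover the support of $f_r$. On $[a+r/2,a+r]$ we have $f_r=0$ and $Kf_r\ge L(r)\int f_r\gtrsim r^{1/2}L(r)$. Hence
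\[
\|Kf_r-f_r\|\gtrsim rL(r).
\]
For $u=1$, take $f=rf_r$ with the best $r$. For $u<1$, consider $f=\sum_{4\le2^k\le\ell}\pm2^{ku}f_{2^k}$. For every choice of signs,
\[
\omega(f,\delta)\lesssim\sum_{k\in\Z}2^{ku}\min\{1,2^{-k}\delta\}\lesssim\delta^u.
\]
The average of $\|Kf-f\|^2$ over all signs is
\[
\sum_{4\le2^k\le\ell}2^{2ku}\|Kf_{2^k}-f_{2^k}\|^2\gtrsim\sum_{4\le2^k\le\ell}2^{k(2u+2)}L(2^k)^2\gtrsim\int_4^\ell r^{2u+1}L(r)^2dr.
\]
Some choice of signs does at least as well as the average.
\end{proof}

\begin{corollary}\label{cor:jackson}
The estimate $e_n(\zeta)\lesssim\W(\zeta,1/n)$ holds for all $\zeta\in L^2(Q)$ and all $n$ if and only if $\sigma$ satisfies {\rm(D)}. In that case $\sup_{|\zeta|_u\le1}e_n(\zeta)^2\asymp n^{-2u}$ for every $0<u\le1$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:L}(iii), (D) means that $B_1$ is bounded. Necessity follows from Theorem~\ref{thm:order} with $u=1$. Under (D), Lemma~\ref{lem:direct} gives $\|Kg-g\|\lesssim\|g'\|$, and Lemma~\ref{lem:mod}(ii) yields
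\begin{equation}\label{eq:jackson}
\|Kf-f\|\lesssim\omega(f,1).
\end{equation}
Now use \eqref{eq:tensor}. The last assertion follows from this estimate, Theorem~\ref{thm:order} and $B_u\gtrsim1$.
\end{proof}

\begin{remark}
The usual dimension argument shows that this order is optimal for the number of neurons. Take any $P$ fixed neurons $\int_\T\psi_i(t,s)\,dY_s$ with $\psi_i\in L^2(Q)$. Some non-zero trigonometric polynomial $\zeta$ on $Q$, of degree at most $\lceil\sqrt P\rceil$ in each variable, is orthogonal to all $\psi_i$. It satisfies $|\zeta|_u\lesssim P^{u/2}\|\zeta\|$. So, with deterministic coefficients, the worst integrated MSE over $|\zeta|_u\le1$ is $\gtrsim P^{-u}$. Definition~\ref{def:op} has $P\asymp n^2$.
\end{remark}

For the fixed-time and converse results we need Bernstein-type estimates.

\begin{lemma}\label{lem:bern}
Assume {\rm(D)}. There is a function $\eta$ with $\eta(0+)=0$, depending only on $\sigma$, with the following property. For $\zeta\in L^2(Q)$, $\partial\in\{\partial_t,\partial_s\}$ and $0<\delta\le1$,
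\[
\|\partial\K_n\zeta\|\lesssim n\,\W(\zeta,1/n),\qquad
\W(\partial\K_n\zeta,\delta/n)\le\eta(\delta)\,n\,\W(\zeta,1/n).
\]
\end{lemma}

\begin{proof}
Let $f\in L^2(J;\Hs)$ and $g=Kf$. Differentiating $Sg=\sum_{j\in\Lambda}L(\cdot-j)A_jf$ gives
\begin{equation}\label{eq:der}
F:=S\,(Kf)'=\sum_{j\in\Lambda}L'(\cdot-j)(A_jf-g)=T_{L'}f+S'\,(f-Kf).
\end{equation}
By Lemma~\ref{lem:sum} with $k^*=V$ and by \eqref{eq:jackson}, we get $\|g'\|\lesssim\|F\|\lesssim\omega(f,1)$.

For $0<h\le1$ put $k_h=L'(\cdot+h)-L'$ and $k_h^*(z)=\max_{|y-z|\le1}|k_h(y)|$. Then $k_h^*\le2V$, and $k_h^*\to0$ pointwise as $h\to0$. Hence $\epsilon(h):=\int(1+|z|)k_h^*(z)\,dz\to0$. From \eqref{eq:der},
\[
F(x+h)-F(x)=T_{k_h}f(x)+(f-g)(x)\sum_{j\in\Lambda}k_h(x-j)-S'(x+h)\bigl(g(x+h)-g(x)\bigr).
\]
Since $\sum_j|k_h(x-j)|\le\epsilon(h)$, the norm of this difference is $\lesssim(\epsilon(h)+h)\,\omega(f,1)$. The function $1/S$ is bounded and Lipschitz, uniformly in $J$. It follows that
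\[
\omega(g',\delta)\lesssim\eta_0(\delta)\,\omega(f,1),\qquad\eta_0(\delta)=\sup_{0<h\le\delta}(\epsilon(h)+h).
\]

Now let $W=\W(\zeta,1/n)$ and $\varphi=\partial_tK_n^t\zeta$. After scaling, we have shown $\|\varphi\|\lesssim nW$ and $\omega_t(\varphi,\delta/n)\lesssim\eta_0(\delta)nW$. Both bounds pass to $\partial_t\K_n\zeta=K_n^s\varphi$. The derivative bound in the variable $s$ also gives
\[
\omega_s(K_n^s\varphi,\delta/n)\le\frac\delta n\|\partial_sK_n^s\varphi\|\lesssim\delta\|\varphi\|\lesssim\delta nW.
\]
Take $\eta=C\eta_0$. The case of $\partial_s$ is symmetric.
\end{proof}

\begin{theorem}\label{thm:fixed}
Assume {\rm(D)}, and let $\zeta\in\Lip(u)$.
\begin{enumerate}
\item[(i)] If $\frac12<u\le1$, then at every $t$ where $X$ is mean-square continuous,
\[
\E|\X_n(t)-X_t|^2\lesssim|\zeta|_u^2\,n^{1-2u}.
\]
For each $t\in\T$ and each $n$, some continuous kernel with $|\zeta|_u\le1$ has $\E|\X_n(t)-X_t|^2\gtrsim n^{1-2u}$.
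\item[(ii)] Let $0<u<1$, or let $u=1$ and assume {\rm(M)}. Then, for every $\varepsilon>0$ and almost every $t$,
\[
\E|\X_n(t)-X_t|^2=o\bigl(n^{-2u}(\log n)^{1+\varepsilon}\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $|\zeta|_u\le1$.

(i) View $U=\K_n\zeta-\zeta$ as an $L^2(\T)$-valued function of $t$. Corollary~\ref{cor:jackson} gives $\|U\|\lesssim n^{-u}$. For $\delta\le1/n$, Lemma~\ref{lem:bern} gives $\omega_t(U,\delta)\lesssim\delta^u+\delta n^{1-u}\lesssim\delta^u$. Choose nested intervals $\Delta_k\subset\T$ containing $t$, of lengths $2^{-k}/n$, $k\ge0$. By continuity at $t$, the means $U_{\Delta_k}$ tend to $U(t)$. By Lemma~\ref{lem:mod}(i),
\[
|U(t)|\le|U_{\Delta_0}|+\sum_{k\ge0}|U_{\Delta_{k+1}}-U_{\Delta_k}|
\le\sqrt n\,\|U\|+\sum_{k\ge0}(2^{k+1}n)^{1/2}\omega_t(U,2^{-k}/n)\lesssim n^{1/2-u}.
\]
For the lower bound at $t_0$, take $\zeta(t,s)=n^{1/2-u}(1-2n|t-t_0|)_+$. Then $\W(\zeta,\delta)\lesssim n^{-u}\min\{1,n\delta\}\le\delta^u$. All cell averages are at most $\frac12n^{1/2-u}$, so $(\zeta-\K_n\zeta)(t_0,s)\ge\frac12n^{1/2-u}$ for every $s$. Divide $\zeta$ by a constant.

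(ii) The majorization used in \eqref{eq:dom} and the monotonicity of $L^*$ show that, for $2^k\le n\le2^{k+1}$,
\[
|\K_n\zeta-\zeta|(t,s)\lesssim G_k(t,s):=4^k\iint_QL^*(2^k(t-v))L^*(2^k(s-w))\,|\zeta(v,w)-\zeta(t,s)|\,dv\,dw.
\]
Our assumptions give $\int|z|^uL^*(z)\,dz<\infty$. By Minkowski's inequality, $\|G_k\|\lesssim2^{-ku}$. Thus
\[
\sum_{k\ge1}k^{-1-\varepsilon}2^{2ku}\int_\T G_k(t,s)^2ds
\]
is integrable in $t$. Its terms therefore tend to $0$ for almost every $t$.
\end{proof}

We now come to the converse estimate. The idea is that $\partial_t\K_mg$ is close to $p(mt)\,\partial_tg$. When $p\not\equiv1$, the error $\K_mg-g$ therefore contains an oscillation of period $1/m$, from whose amplitude $\partial_tg$ can be recovered.

\begin{lemma}\label{lem:key}
Assume {\rm(D)} and $\kappa_\sigma>0$. There is $m_0$ such that, for $m\ge m_0$, $g\in C^1(Q)$ and $\partial\in\{\partial_t,\partial_s\}$,
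\[
\|\partial g\|\lesssim m\|\K_mg-g\|+\W(\partial g,1/m).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the derivative away from the boundary.} Write $J_\rho=[a+\rho,b-\rho]$. We claim that for each $\varepsilon>0$ there is $\rho\ge1$, depending only on $\sigma$ and $\varepsilon$, such that
\begin{equation}\label{eq:sim}
\|(Kf)'-pf'\|_{L^2(J_\rho)}\le\varepsilon\|f'\|+C\rho\,\omega(f',1),\qquad f\in H^1(J;\Hs).
\end{equation}
Indeed, by \eqref{eq:der},
\[
(Kf)'-pf'=\frac{T_{L'}f-m_{L'}f'}S+\Bigl(\frac{m_{L'}}S-p\Bigr)f'+\frac{S'}S(f-Kf).
\]
By Lemma~\ref{lem:sum}, the first term has norm at most
\[
C\rho\,\omega(f',1)+C\|f'\|\int_{|z|>\rho}|z|V(z)\,dz.
\]
If $x\in J_\rho$ and $j\in\Z\setminus\Lambda$, then $|x-j|\ge\rho-1$. By Lemma~\ref{lem:L}(i), (iv) and (v), the functions $1-S$, $S'$ and $p-m_{L'}$ are therefore small on $J_\rho$ for large $\rho$, uniformly in $J$. Finally, $\|f-Kf\|\lesssim\|f'\|$ by \eqref{eq:jackson}. This proves \eqref{eq:sim}.

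\emph{Step 2: two variables.} By symmetry take $\partial=\partial_t$. Let $J=m\T$, and regard $g$ as a function of $(x,y)=(mt,ms)\in J\times J$. Put $h=\partial_xg$ and $U=K^yK^xg-g$. In these variables the assertion reads
\begin{equation}\label{eq:goal}
\|h\|\lesssim\|U\|+\W(h,1).
\end{equation}
Define
\[
Z:=\partial_xU-(p(x)-1)h=K^y\bigl[\partial_xK^xg-p(x)h\bigr]+p(x)(K^yh-h).
\]
Apply \eqref{eq:sim} in $x$ with $\Hs=L^2(J)$, and \eqref{eq:jackson} in $y$. This gives
\begin{equation}\label{eq:Z}
\|Z\|_{L^2(J_\rho\times J)}\le C\varepsilon\|h\|+C\rho\,\W(h,1).
\end{equation}
Here and below, $C$ is independent of $\varepsilon$ and $\rho$.

\emph{Step 3: recovering $h$.} Since $p\not\equiv1$, there is $\psi\in C_c^1((0,1))$ with $\int_0^1\psi\,(p-1)=1$. Put $\psi_j=\psi(\cdot-j)$, and view $h,U,Z$ as $\Hs$-valued functions of $x$. For each cell $I_j\subset J_\rho$, integration by parts gives
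\[
A_jh=\int_{I_j}\psi_j\,(p-1)(A_jh-h)-\int_{I_j}\psi_j'\,U-\int_{I_j}\psi_j\,Z.
\]
Consequently,
\[
\|h\|_{L^2(I_j)}\lesssim\|h-A_jh\|_{L^2(I_j)}+\|U\|_{L^2(I_j)}+\|Z\|_{L^2(I_j)}.
\]
These cells cover $J_{\rho+1}$. Square and sum, using Lemma~\ref{lem:mod}(i) and \eqref{eq:Z}, to get
\[
\|h\|_{L^2(J_{\rho+1}\times J)}\le C\|U\|+C\varepsilon\|h\|+C\rho\,\W(h,1).
\]
Suppose $\ell\ge3(\rho+1)$. A translation by $\pm(\rho+1)$ moves each component of $J\setminus J_{\rho+1}$ into $J_{\rho+1}$. Hence
\[
\|h\|\le3\|h\|_{L^2(J_{\rho+1}\times J)}+2\,\W(h,\rho+1)\le C\|U\|+C\varepsilon\|h\|+C\rho\,\W(h,1).
\]
Choose $\varepsilon$ with $C\varepsilon\le\frac12$. This fixes $\rho$, and \eqref{eq:goal} follows whenever $m(d-c)\ge3(\rho+1)$.
\end{proof}

The passage from Lemmas~\ref{lem:bern} and~\ref{lem:key} to a two-term converse follows the scheme of Ditzian and Ivanov~\cite{DI}.

\begin{theorem}\label{thm:main}
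Assume {\rm(D)} and $\kappa_\sigma>0$. There is an integer $N$, depending only on $\sigma$ and $\T$, such that for every $\zeta\in L^2(Q)$ and every $n\ge n_0$,
\begin{equation}\label{eq:main}
\int_\T\E|\X_n(t)-X_t|^2\,dt+\int_\T\E|\X_{Nn}(t)-X_t|^2\,dt\ \asymp\ \W(\zeta,1/n)^2.
\end{equation}
More generally, $\W(\zeta,1/n)\lesssim\frac mn\bigl(e_n(\zeta)+e_m(\zeta)\bigr)$ for all $m\ge Nn$.
\end{theorem}

\begin{proof}
The upper bound for the errors is Corollary~\ref{cor:jackson}. For the converse, let $W=\W(\zeta,1/n)$, $g=\K_n\zeta$ and $m\ge\max\{n,m_0\}$. Since $\K_m$ is uniformly bounded,
\[
\|\K_mg-g\|\le e_m(\zeta)+Ce_n(\zeta).
\]
By Lemma~\ref{lem:key}, and Lemma~\ref{lem:bern} with $\delta=n/m$,
\[
\|\partial_tg\|+\|\partial_sg\|\le Cm\bigl(e_n(\zeta)+e_m(\zeta)\bigr)+C\eta(n/m)\,nW.
\]
Therefore
\[
W\le2\|\zeta-g\|+\frac{\|\partial_tg\|+\|\partial_sg\|}n\le C\frac mn\bigl(e_n(\zeta)+e_m(\zeta)\bigr)+C\eta(n/m)\,W.
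\]
Choose $N\ge m_0$ so large that $C\eta(\delta)\le\frac12$ for all $\delta\le1/N$. For $m\ge Nn$ the last term is absorbed by the left side.
\end{proof}

\begin{corollary}\label{cor:inv}
Assume {\rm(D)}.
\begin{enumerate}
\item[(i)] Let $0<u<1$. Then $e_n(\zeta)^2=O(n^{-2u})$ if and only if $\zeta\in\Lip(u)$. If $\W(\zeta,\delta)\asymp\delta^u$ as $\delta\to0$, then $e_n(\zeta)^2\asymp n^{-2u}$ as $n\to\infty$.
\item[(ii)] Let $\kappa_\sigma>0$. Then $e_n(\zeta)^2=O(n^{-2})$ if and only if $\zeta\in H^1(Q)$. Also, $e_n(\zeta)^2=o(n^{-2})$ if and only if $\zeta$ is constant almost everywhere.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (ii) follows from \eqref{eq:main}, since $\W(\zeta,\delta)=o(\delta)$ only for constants. In (i), the upper bounds for $e_n$ come from Corollary~\ref{cor:jackson}. For the rest we use the argument of Berens and Lorentz~\cite{BL}. By Lemma~\ref{lem:bern}, for any integer $A\ge2$,
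\begin{equation}\label{eq:BL}
\W\bigl(\zeta,\tfrac1{An}\bigr)\le2e_n(\zeta)+\frac CA\,\W\bigl(\zeta,\tfrac1n\bigr).
\end{equation}
Choose $A$ with $CA^{u-1}\le\frac12$, and put $n_k=n_0A^k$ and $v_k=n_k^u\W(\zeta,1/n_k)$. If $e_n(\zeta)=O(n^{-u})$, then $v_{k+1}\le O(1)+\frac12v_k$. So $(v_k)$ is bounded and $\zeta\in\Lip(u)$.

If $c_1\delta^u\le\W(\zeta,\delta)\le c_2\delta^u$ for small $\delta$, then \eqref{eq:BL} gives $2e_n(\zeta)\ge(c_1A^{-u}-Cc_2A^{-1})n^{-u}$ for large $n$. The bracket is positive for large $A$.
\end{proof}

We next compute the asymptotic constant. The expansion \eqref{eq:vor} below is an $L^2$ counterpart, for kernels with one weak derivative, of the pointwise formulas in~\cite{CCV}. The splitting of the limit into a bias term and an aliasing term is familiar on the whole line from the work of Blu and Unser~\cite{BU}.

\begin{theorem}\label{thm:const}
Assume {\rm(M)}. For every $\zeta\in H^1(Q)$,
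\[
\lim_{n\to\infty}n^2\int_\T\E|\X_n(t)-X_t|^2\,dt=\tfrac14\|\partial_t\zeta+\partial_s\zeta\|^2+\kappa_\sigma\bigl(\|\partial_t\zeta\|^2+\|\partial_s\zeta\|^2\bigr).
\]
\end{theorem}

\begin{proof}
Let $f\in H^1(\T;\Hs)$, and put $\mu_n(t)=m_L(nt)/S(nt)$ with $J=n\T$. By Lemma~\ref{lem:sum}, Lemma~\ref{lem:L}(iii) and dominated convergence,
\[
\|n(K_nf-f)-\mu_nf'\|\lesssim\int_\R|z|L^*(z)\,\omega(f',|z|/n)\,dz\to0.
\]
By Lemma~\ref{lem:L}(iv) and (v), the functions $\mu_n(t)-\frac12-q(nt)$ are uniformly bounded and tend to $0$ for each $t\in(c,d)$. So $\mu_n$ may be replaced by $\frac12+q(nt)$ in this limit.

Insert this in \eqref{eq:tensor}. The operator $K_n^s$ commutes with multiplication by functions of $t$, and $K_n^s\partial_t\zeta\to\partial_t\zeta$. We obtain, in $L^2(Q)$,
\begin{equation}\label{eq:vor}
n(\K_n\zeta-\zeta)=\bigl(\tfrac12+q(nt)\bigr)\partial_t\zeta+\bigl(\tfrac12+q(ns)\bigr)\partial_s\zeta+o(1).
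\end{equation}
If $\Psi$ is continuous and $\Z^2$-periodic and $F\in L^1(Q)$, then $\iint_Q\Psi(nt,ns)F$ tends to $\iint_QF$ times the mean of $\Psi$. This follows from the Riemann--Lebesgue lemma and uniform approximation of $\Psi$ by trigonometric polynomials. The mean of $(\frac12+q(x))^2$ is $\frac14+\kappa_\sigma$, and that of $(\frac12+q(x))(\frac12+q(y))$ is $\frac14$. Squaring and integrating \eqref{eq:vor} gives the result.
\end{proof}

Corollary~\ref{cor:jackson} shows that (D) is necessary for \eqref{eq:main}. The next result shows that, under (M), the second term and the condition $\kappa_\sigma>0$ are necessary as well. Part (i) contrasts with the one-term estimates for the univariate operators in~\cite{Ko}.

\begin{theorem}\label{thm:sharp}
Assume {\rm(M)}.
\begin{enumerate}
\item[(i)] There are kernels $\zeta_n$ with $e_n(\zeta_n)/\W(\zeta_n,1/n)\to0$.
\item[(ii)] If $\kappa_\sigma=0$, then \eqref{eq:main} fails for every $N$, and both equivalences in Corollary~\ref{cor:inv}(ii) fail.
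\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\zeta_*(t,s)=t-s$ and $\zeta_n=\K_n\zeta_*$. By \eqref{eq:vor}, $n(\zeta_n-\zeta_*)=q(nt)-q(ns)+o(1)$. All cell averages of $q(nt)-q(ns)$ vanish, so
\[
e_n(\zeta_n)=\|\K_n(\zeta_n-\zeta_*)\|=o(1/n).
\]
On the other hand, $(1+n)\W(\zeta_n,1/n)\ge\W(\zeta_n,1)\to\W(\zeta_*,1)>0$.

(ii) Theorem~\ref{thm:const} gives $e_n(\zeta_*)=o(1/n)$. This contradicts \eqref{eq:main} and the second equivalence. For the first equivalence, let
\[
g_k(t,s)=\frac1k\cos\frac{2\pi k(t-s)}{d-c},\qquad k\in\mathbb N.
\]
Corollary~\ref{cor:jackson} gives $ne_n(g_k)\lesssim\min\{1,n/k\}$, and Theorem~\ref{thm:const} gives $ne_n(g_k)\to0$ for fixed $k$. Put $N_0=1$. Choose inductively $k_i\ge2^iN_{i-1}$, and then $N_i>k_i$ such that $ne_n(g_{k_i})\le2^{-i}$ for $n\ge N_i$. The series $\zeta=\sum_{i\ge1}g_{k_i}$ converges uniformly. For $N_{i-1}\le n<N_i$,
\[
ne_n(\zeta)\le\sum_{l<i}2^{-l}+C+C\sum_{l>i}2^{-l}\lesssim1.
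\]
For every $s$, the function $\zeta(\cdot,s)$ is continuous and has equal values at $c$ and $d$. Its Fourier coefficient of index $k_i$ has modulus $1/(2k_i)$, so it is not in $H^1(\T)$. Hence $\zeta\notin H^1(Q)$.
\end{proof}

\section{Validation on examples}

The values below are obtained from the theorems; no simulation is used. We take $\T=[0,1]$ and let $Y$ be a Wiener process.

Table~\ref{tab} lists four common activations. In each case $\widehat{\sigma'}$ has no zeros, so $\kappa_\sigma>0$ and Theorem~\ref{thm:main} applies. The arctangent is covered although it violates (P3) and its density has no first absolute moment.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
$\sigma(x)$ & $\widehat{\sigma'}(\xi)$ & (D) & (M)\\
\hline
$(1+e^{-x})^{-1}$ & $\pi\xi/\sinh(\pi\xi)$ & yes & yes\\
$\frac12(1+\tanh x)$ & $(\pi\xi/2)/\sinh(\pi\xi/2)$ & yes & yes\\
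standard normal distribution function & $e^{-\xi^2/2}$ & yes & yes\\
$\frac12+\frac1\pi\arctan x$ & $e^{-|\xi|}$ & yes & no\\
\hline
\end{tabular}
\caption{Activations covered by Theorem~\ref{thm:main}.}
\label{tab}
\end{table}

The case $\kappa_\sigma=0$ does occur: replace any of these by $\int_{x-1/2}^{x+1/2}\sigma$. For slowly decaying densities $L(r)\asymp r^{-1-\alpha}$ with $0<\alpha<1$, Theorem~\ref{thm:order} gives the exact order $n^{-2\min\{u,\alpha\}}$ if $u\ne\alpha$, and $n^{-2u}\log n$ if $u=\alpha$.

The test process of~\cite{SS} has $\zeta(t,s)=t^2s$. Here $\|\partial_t\zeta\|^2=\frac49$, $\|\partial_s\zeta\|^2=\frac15$ and $\langle\partial_t\zeta,\partial_s\zeta\rangle=\frac14$. Under (M), Theorem~\ref{thm:const} gives
\[
\int_0^1\E|\X_n(t)-X_t|^2\,dt=\Bigl(\frac{103}{360}+\frac{29}{45}\kappa_\sigma+o(1)\Bigr)n^{-2}.
\]
For the logistic function, $\kappa_\sigma=2\pi^2\sum_{k\ge1}\sinh^{-2}(2\pi^2k)\approx5.7\times10^{-16}$. The kernel $t-s$ shows that the lower constant in \eqref{eq:main} is at most a fixed multiple of $\kappa_\sigma$. For this activation it is therefore necessarily very small.

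The kernels $e^{-\lambda(t-s)}\mathbf 1_{\{s\le t\}}$ give the Wiener process for $\lambda=0$, and the Ornstein--Uhlenbeck process started at $0$ for $\lambda>0$. They are smooth apart from a unit jump along the diagonal, so $\W(\zeta,\delta)\asymp\delta^{1/2}$. By Corollary~\ref{cor:inv}(i), the integrated MSE is of exact order $n^{-1}$ for every activation satisfying (D).

The Riemann--Liouville process has $\zeta(t,s)=(t-s)^{u-1/2}\mathbf 1_{\{s<t\}}$ with $0<u<1$, and $\W(\zeta,\delta)\asymp\delta^u$. The upper bound follows by scaling, since the unit increment of $x^{u-1/2}\mathbf 1_{\{x>0\}}$ lies in $L^2(\R)$. The lower bound comes from the strip $t<s<t+\delta$. Under (D), the integrated MSE is therefore of exact order $n^{-2u}$.

\section{Conclusion}

For the full-grid K-SNNOs we have found the exact order of the integrated MSE on each class $\Lip(u)$. The condition $\sigma(-r)=O(1/r)$ is necessary and sufficient for the optimal order on all of them. Among the activations considered by Saini and Singh, the two-sided estimate \eqref{eq:main} holds exactly when $\kappa_\sigma>0$. The MSE then saturates at $n^{-2}$, with saturation class $H^1(Q)$ and an explicit constant. We have not determined the saturation class when $\kappa_\sigma=0$, nor the least admissible $N$ in \eqref{eq:main}.

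\end{document}
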